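# A SHORT PROOF OF ALEXANDER'S THEOREM ON THE MODIFIED NEWTON METHOD FOR STIFF EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexander proved that the modified Newton iteration for an implicit multistep or Runge-Kutta formula contracts near a smooth solution of a stiff system, on neighborhoods whose sizes do not depend on the stiffness. His theorem requires an essentially negative dominant, slowly varying Jacobian, and a formula whose implicit part has its eigenvalues in the open right half-plane. We give a short, self-contained proof under the same hypotheses, allowing old Jacobians, difference approximations and changes of step size. After one scaling of the rows, all the Jacobians involved are close to a single diagonally dominant matrix, and one maximum argument bounds the inverse of the iteration matrix.

## 1. SETTING, THEOREMS, EARLIER WORK

**1.1. A scalar prototype.** Apply the backward Euler method with $0<h\le1$ to a scalar equation $y'=f(y)$, and solve the implicit equation by Newton's method with the derivative frozen at $x_0$. The iteration map $\varphi$ has derivative

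$$\varphi'(x)=\frac{h\,(f'(x)-f'(x_0))}{1-hf'(x_0)}.$$

Suppose that $f'<0$ and $|f''|\le K_1\max\{1,|f'|\}$ on a compact interval of length $\lambda<1/K_1$ containing $x$ and $x_0$. Put $d=1+h\max|f'|$, the maximum being over that interval. The numerator is at most $K_1\lambda d$ in modulus, and the denominator is at least $(1-K_1\lambda)d$. The stiffness enters only through $d$, which cancels.

We show that Alexander's general theorem [1] follows from the same cancellation, with one weight $d_i$ for each equation of the system.

**1.2. The iteration.** Consider $y'=f(t,y)$, where $f:\mathbb R\times\mathbb R^N\to\mathbb R^N$ is of class $C^2$, and write $J=f_y$. We use $|\cdot|$ for the maximum norm and its subordinate matrix norm, and $\mathbf 1$ for a vector of ones.

A Runge-Kutta step from $(t,y_n)$ requires the solution $Y=(Y_1,\dots,Y_q)\in\mathbb R^{qN}$ of

$$G(\Psi,Y):=\Psi+(A\otimes I)hF(Y)-Y=0,\qquad F(Y)_l:=f(t+c_lh,Y_l). \tag{1.1}$$

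Here $A$ is a real $q\times q$ matrix, and the nominal value of $\Psi$ is

$$\Psi_n:=\mathbf 1\otimes y_n+h\,a_0\otimes f(t,y_n).$$

If the coefficient matrix of the formula is invertible, it is $A$, and $a_0=0$. The formulas of *special type* in [1] have an explicit first stage equal to $y_n$. For these, $A$ is the invertible matrix left after deleting the first row and column, and $a_0=(a_{10},\dots,a_{q0})^T$ is the rest of the first column.

The modified Newton iteration is

$$Y^{m+1}=\varphi(Y^m),\qquad \varphi(Y):=Y+M^{-1}G(\Psi,Y),\qquad M:=I-A\otimes h_0J_0. \tag{1.2}$$

The step size $h_0$ may differ from $h$. We call $J_0$ a *Jacobian formed at* $(t_0,y_0)$ *with increments less than* $r$ if either $J_0=J(t_0,y_0)$, or its columns are

$$\xi_j^{-1}\big(f(t_0,y_0+\xi_je_j)-f(t_0,y_0)\big),\qquad 0<|\xi_j|<r,\quad j=1,\dots,N. \tag{1.3}$$

A linear multistep formula leads to an equation and an iteration of the same kind, with $Y\in\mathbb R^N$:

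$$Y=\psi+\alpha hf(t,Y), \tag{1.4}$$

$$Y^{m+1}=Y^m+(I-\alpha_0h_0J_0)^{-1}\big(\psi+\alpha hf(t,Y^m)-Y^m\big). \tag{1.5}$$

**1.3. Hypotheses.** Let $y(t)$ be a solution on $[T_0,T_1]$. Define the tube and its sections by

$$U=\{(s,x):T_0\le s\le T_1,\ |x-y(s)|<\tau\},\qquad U_s=\{x:(s,x)\in U\}.$$

**Assumption 1.1.** *There are constants $0<\delta<1$ and $K_0,K_1\ge0$ such that, throughout $U$ and for every $i$,*

$$J_{ii}<K_0,\qquad \sum_{j\ne i}|J_{ij}|\le\begin{cases}K_0+(1-\delta)|J_{ii}|&\text{if }J_{ii}<0,\\ K_0-J_{ii}&\text{if }J_{ii}\ge0,\end{cases} \tag{1.6}$$

*and, for every $j$ and each of the $N+1$ first-order partial derivatives $\partial$,*

$$|\partial J_{ij}|\le K_1\max\{1,|J_{ii}|\}. \tag{1.7}$$

For real matrices these are the conditions "essentially negative dominant" and "slowly varying to order 1", which [1] adapts from Kreiss [11]. No lower bound is placed on $J_{ii}$. In either case of (1.6) we have

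$$J_{ii}+\sum_{j\ne i}|J_{ij}|\le 2K_0-\delta|J_{ii}|, \tag{1.8}$$

and this is the only consequence of (1.6) that we need.

**Assumption 1.2.** *There is a constant $K_2\ge1$ with $|y'|\le K_2$ on $[T_0,T_1]$.*

This is the first of the derivative bounds assumed in [1]. We do not use the others.

**Assumption 1.3.** *Every eigenvalue of $A$ has positive real part.*

This follows from Assumption 1.3a of [1] for both kinds of formula. For special type, $A$ is invertible and its eigenvalues are among those of the full coefficient matrix.

**1.4. The theorems.** The numbering is that of [1]. For a point $(t,x_*)$ put

$$W_r(t,x_*)=\{(s,x):T_0\le s\le T_1,\ |s-t|\le r,\ |x-x_*|\le r\}.$$

**Theorem 1.** *Let Assumptions 1.1 and 1.2 hold, and let $0<k<1$. There are positive numbers $r,\rho,H$, depending only on $k,N,\delta,K_0,K_1,K_2,\tau$, with the following property. Let $\alpha>0$ and $0<h<H/\alpha$, let $t$ and $t-\alpha h$ lie in $[T_0,T_1]$, and put*

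$$V=\{\psi:|\psi-y(t-\alpha h)|\le\rho/2\},\qquad B=\{Y:|Y-y(t)|\le r\},\qquad W=W_r(t,y(t)).$$

*Then $V\subset U_{t-\alpha h}$, $B\subset U_t$ and $W\subset U$.*

*Suppose that $\psi\in V$, that $|\alpha h/(\alpha_0h_0)-1|<r$, and that $J_0$ is a Jacobian formed at a point of $W$ with increments less than $r$. Then (1.4) has exactly one solution $Y^*$ in $B$, and $Y^*$ depends continuously on $\psi\in V$. For every $Y^0\in B$ the iterates (1.5) are defined, remain in $B$, and satisfy $|Y^{m+1}-Y^*|\le\frac k2|Y^m-Y^*|$.*

For a Runge-Kutta step from $(t,y_n)\in U$, let $\tau_n=\tau-|y_n-y(t)|>0$. Let $z$ be the local solution, with $z(t)=y_n$, and put $Z=(z(t+c_1h),\dots,z(t+c_qh))$.

**Theorem 2.** *Let Assumptions 1.1–1.3 hold, and let $0<k<1$. There are positive numbers $r,\rho,H$, depending only on $k,N,\delta,K_0,K_1,K_2,\tau_n$ and the coefficients of the formula, with the following property. Let $0<h<H$, and let the times $t+c_lh$ and $t+a_{l0}h$ lie in $[T_0,T_1]$. Suppose that $z$ exists and satisfies $|z'|\le K_2$ on an interval containing $t$ and all $t+c_lh$. Put*

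$$V=\{\Psi:|\Psi-\mathbf 1\otimes y_n|\le\rho\},\qquad B=\{Y:|Y-Z|\le r\},\qquad W=W_r(t,y_n).$$

(a) *The set $V$ contains the ball of radius $\rho/2$ about $\Psi_n$, and*

$$V\subset\prod_l U_{t+a_{l0}h},\qquad B\subset\prod_lU_{t+c_lh},\qquad W\subset U.$$

(b) *Suppose that $\Psi\in V$, that $|h/h_0-1|<r$, and that $J_0$ is a Jacobian formed at a point of $W$ with increments less than $r$. Then (1.1) has exactly one solution $Y^*$ in $B$, and $Y^*$ depends continuously on $\Psi\in V$. For every $Y^0\in B$ the iterates (1.2) are defined, remain in $B$, and satisfy $|Y^{m+1}-Y^*|\le\frac k2|Y^m-Y^*|$.*

The factor $k/2$ gives the strict inequality in the definition of $q$-linear convergence with rate $k$, whenever $Y^m\ne Y^*$. The tolerances called $\xi_0$, $\eta_0$ and $\eta$ in [1] all equal $r$ here.

We have listed two dependences that the statements in [1] leave tacit. The first is on the dimension $N$. It is present in [1, (2.12)], and §5 shows that it cannot be removed. The second is on $\tau_n$, which bounds the radius of any ball about $y_n$ in $U_t$. The proof in [1] in effect centers the tube on the local solution, and then $\tau_n=\tau$.

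**1.5. Discussion.** The theorems, and the plan of deducing them from the contraction principle, are Alexander's. His proof rests on ten lemmas. They treat complex shifts of $J$, obtain a relative Lipschitz bound from an auxiliary matrix differential equation, perturb that bound for step changes and divided differences, and transfer the results to several stages by triangularizing $A$.

The proof below has two lemmas and uses none of these steps. It also needs no order conditions and no quadratic remainder estimate. Two choices account for the saving.

* The weight of row $i$ is the *largest* value of $1+h|J_{ii}|$ on a box. The relative bound (1.7) then becomes an absolute bound on the box, and the mean value theorem handles old Jacobians, divided differences and the nonlinearity together.
* The unknowns are grouped by component instead of by stage. Diagonal dominance can then be applied directly to the full matrix $M$.

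The price is that one radius $r$ controls several quantities that [1] tracks separately. We make no attempt to optimize constants.

The ingredients are classical. Estimating a diagonally dominant system at its largest component is the argument of Varah [14] and of [1, Lemma 2.1]; block dominance is treated by Feingold and Varga [6]. Positivity of $A^{-1}$ in a diagonal inner product is a standard tool for Runge-Kutta equations; see [3] and [8, §IV.14]. We can use Lyapunov's inner product, which need not be diagonal, because the same matrix $J_0$ acts on every stage. Freedom to scale the rows is an instance of the affine invariance stressed by Deuflhard and Heindl [4]. Enclosing all mean value Jacobians in one set of matrices is familiar from Krawczyk's interval method [10]. Our contribution is only the way these are combined.

Among related results, Hairer, Lubich and Roche [7] solve the stage equations for singular perturbation problems. Van Dorsselaer and Spijker [5] and Spijker [13] estimate the error made by stopping Newton-type iterations. Calvo, González-Pinto and Montijano [2] obtain existence and uniqueness for a class of stiff nonlinear problems. The closest later work appears to be that of Jay and Sokratova [9], who give sufficient conditions for local contractivity with step size restrictions independent of stiffness. We have not examined the proofs in these papers. Our detailed comparison is with [1], the only earlier proof we know of the theorems under Assumption 1.1.

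## 2. THE SCALED JACOBIAN

We first fix constants. By Assumption 1.3, $e^{-sA^{-1}}$ decays exponentially as $s\to\infty$, so

$$\langle u,v\rangle:=\int_0^\infty\big(e^{-sA^{-1}}u\big)^T\big(e^{-sA^{-1}}v\big)\,ds$$

is an inner product on $\mathbb R^q$. Denote its norm by $\|\cdot\|$. Integrating the derivative of $(e^{-sA^{-1}}u)^T(e^{-sA^{-1}}u)$ gives $2\langle A^{-1}u,u\rangle=u^Tu$. By equivalence of norms there are $0<\beta\le\delta$ and $C\ge1$, depending only on $A$ and $\delta$, such that

$$\langle A^{-1}u,u\rangle\ge\beta\|u\|^2,\qquad |u|\le C\|u\|,\qquad \|A^{-1}u\|\le C|u|. \tag{2.1}$$

Put

$$\kappa=2C^2/\beta,\qquad L=8N(N+1)K_1+4(K_0+1).$$

Throughout this section we suppose that

$$0<h\le r,\qquad 2(1+K_2)r<\tau_n,\qquad 4Lr\le\beta. \tag{2.2}$$

In particular $h\le r\le1/16$.

The box $Q:=W_{2r}(t,y_n)$ is compact and convex. It lies in $U$, because $(s,x)\in Q$ implies

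$$|x-y(s)|\le 2r+|y_n-y(t)|+2K_2r<\tau.$$

For each $i$ choose a point $p_i\in Q$ at which $|J_{ii}|$ is largest, and define

$$d_i=1+h|J_{ii}(p_i)|,\qquad S^*_{ij}=hJ_{ij}(p_i).$$

Call an $N\times N$ matrix $S$ *admissible* if

$$S_{ij}=\theta hJ_{ij}(p_{ij})\quad\text{for some points }p_{ij}\in Q\text{ and some }\theta\text{ with }|\theta-1|\le2r.$$

Each entry may be evaluated at a different point.

**Lemma 2.1.** *If $S$ is admissible, then $\sum_j|S_{ij}-S^*_{ij}|\le Lr\,d_i$ for every $i$.*

*Proof.* By (1.7), the choice of $p_i$, and $h\le1$, we have $h|\partial J_{ij}|\le K_1d_i$ on $Q$. Two points of $Q$ differ by at most $4r$ in each of their $N+1$ coordinates, so

$$h|J_{ij}(p_{ij})-J_{ij}(p_i)|\le4(N+1)K_1r\,d_i.$$

By (1.8),

$$\sum_j|S^*_{ij}|\le 2h\big(K_0+|J_{ii}(p_i)|\big)\le2(K_0+1)d_i.$$

Now write $S_{ij}-S^*_{ij}=\theta h\big(J_{ij}(p_{ij})-J_{ij}(p_i)\big)+(\theta-1)S^*_{ij}$, sum over $j$, and use $0<\theta\le2$ and $|\theta-1|\le2r$. □

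For $X\in\mathbb R^{qN}$, let $X_{l,i}$ be component $i$ of stage $l$, and define the scaled norm

$$|X|_d=\max_{l,i}|X_{l,i}|/d_i.$$

Clearly $|X|_d\le|X|$. Since the weights are the same for all stages, also $|(A\otimes I)X|_d\le|A|\,|X|_d$.

**Lemma 2.2.** *If $S$ is admissible, then $|X|\le\kappa\,|(I-A\otimes S)X|_d$ for every $X\in\mathbb R^{qN}$. In particular, $I-A\otimes S$ is invertible.*

*Proof.* By Lemma 2.1 and (1.8) at $p_i$,

$$\beta-S_{ii}-\sum_{j\ne i}|S_{ij}|\ \ge\ \beta+\delta h|J_{ii}(p_i)|-2K_0h-Lr\,d_i\ \ge\ (\beta-2Lr)d_i\ \ge\ \tfrac12\beta d_i. \tag{2.3}$$

Here we used $\delta\ge\beta$, then $2K_0h\le Lr\le Lr\,d_i$, and finally (2.2).

Let $X\ne0$ and $R=(I-A\otimes S)X$. Collect the stage values of component $i$ in $x_i=(X_{1,i},\dots,X_{q,i})^T\in\mathbb R^q$, and form $R_i\in\mathbb R^q$ from $R$ in the same way. Then

$$A^{-1}x_i-\sum_jS_{ij}x_j=A^{-1}R_i.$$

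Choose $i$ with $\|x_i\|$ largest, and take the inner product with $x_i$. By (2.3), (2.1) and the Cauchy-Schwarz inequality,

$$\tfrac12\beta d_i\|x_i\|^2\le\langle A^{-1}R_i,x_i\rangle\le Cd_i|R|_d\,\|x_i\|.$$

The weight $d_i$ cancels, and $|X|\le C\|x_i\|\le\kappa|R|_d$. □

## 3. CONTRACTION

*Proof of Theorem 2.* Let $\gamma=\max\{1,|A|,|a_0|,|c_1|,\dots,|c_q|\}$. Choose $r>0$, and then $\rho$ and $H$, so that

$$2(1+K_2)r<\tau_n,\qquad 4\kappa\gamma Lr\le k,\qquad \rho=\frac r{4\kappa},\qquad H=\frac\rho{2\gamma K_2}. \tag{3.1}$$

These numbers depend only on the stated quantities. Since $\kappa\ge2/\beta$, the conditions (2.2) hold for $0<h<H$.

The bound $|z'|\le K_2$ and the inequality $\gamma K_2h\le\rho/2$ show that each of

$$|c_l|h,\qquad |a_{l0}|h,\qquad |\Psi_n-\mathbf 1\otimes y_n|,\qquad |Z-\mathbf 1\otimes y_n|,\qquad |(A\otimes I)hF(Z)| \tag{3.2}$$

is at most $\rho/2$. For the last one, note that $F(Z)_l=z'(t+c_lh)$. Hence $V$ contains the ball of radius $\rho/2$ about $\Psi_n$. Moreover, $Q$ contains $W$, the points $(t+c_lh,Y_l)$ for $Y\in B$, and the points $(t+a_{l0}h,\Psi_l)$ for $\Psi\in V$. As $Q\subset U$, this proves (a).

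*The iteration is defined.* The matrix $S_0=h_0J_0$ is admissible. Indeed, $\theta=h_0/h$ satisfies $|\theta-1|\le r/(1-r)\le2r$, and each entry $(J_0)_{ij}$ is a value of $J_{ij}$ on $Q$. For the quotients (1.3), this last fact is the mean value theorem for the scalar function $f_i$. By Lemma 2.2, $M=I-A\otimes S_0$ is invertible and

$$|M^{-1}R|\le\kappa|R|_d\qquad\text{for all }R\in\mathbb R^{qN}. \tag{3.3}$$

*It contracts.* Let $Y,\tilde Y\in B$. The mean value theorem, applied to each $f_i$ separately, gives admissible matrices $S_1,\dots,S_q$ (with $\theta=1$) such that

$$hF(Y)_l-hF(\tilde Y)_l=S_l(Y_l-\tilde Y_l).$$

From (1.2) we have $M\varphi(Y)=\Psi+(A\otimes I)\big(hF(Y)-(I\otimes S_0)Y\big)$. Therefore

$$M\big(\varphi(Y)-\varphi(\tilde Y)\big)=(A\otimes I)E,\qquad E_l=(S_l-S_0)(Y_l-\tilde Y_l).$$

Lemma 2.1, applied to $S_l$ and to $S_0$, gives $|E|_d\le2Lr|Y-\tilde Y|$. By (3.3) and (3.1),

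$$|\varphi(Y)-\varphi(\tilde Y)|\le2\kappa\gamma Lr\,|Y-\tilde Y|\le\tfrac k2|Y-\tilde Y|. \tag{3.4}$$

*It maps $B$ into itself.* By (3.2),

$$|G(\Psi,Z)|\le|\Psi-\mathbf 1\otimes y_n|+|\mathbf 1\otimes y_n-Z|+|(A\otimes I)hF(Z)|\le2\rho.$$

So (3.3) gives $|\varphi(Z)-Z|\le2\kappa\rho=r/2$. For $Y\in B$ it follows that $|\varphi(Y)-Z|\le kr/2+r/2<r$.

By Banach's fixed point theorem, the contraction $\varphi$ of the closed ball $B$ has exactly one fixed point $Y^*$. The fixed points of $\varphi$ are precisely the solutions of (1.1), and (3.4) gives the asserted rate.

*Continuity.* For $Y\in B$, (3.4) gives $|Y-Y^*|\le|Y-\varphi(Y)|+\frac12|Y-Y^*|$. Thus, by (3.3),

$$|Y-Y^*|\le2\kappa\,|G(\Psi,Y)|_d. \tag{3.5}$$

Take for $Y$ the solution belonging to another $\tilde\Psi\in V$. Then $G(\Psi,Y)=\Psi-\tilde\Psi$, so $|Y^*(\tilde\Psi)-Y^*(\Psi)|\le2\kappa|\tilde\Psi-\Psi|$. □

*Proof of Theorem 1.* The preceding proof used no relation between $A$ and the nodes. Apply it with $q=1$, $A=1$, $c_1=a_0=0$, $y_n=y(t)$ and $z=y$, and with $\alpha h,\alpha_0h_0$ in place of $h,h_0$. Then $\tau_n=\tau$, and (1.1), (1.2) become (1.4), (1.5).

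Since $|y(t-\alpha h)-y(t)|\le K_2\alpha h\le\rho/2$, the set $V$ of Theorem 1 is contained in that of Theorem 2. Since also $\alpha h\le r$, we have $\{t-\alpha h\}\times V\subset Q\subset U$. □

## 4. A CONSEQUENCE FOR STOPPING THE ITERATION

Inequality (3.5) bounds the error of any point of $B$ by its residual.

**Corollary 4.1.** *Under the hypotheses of Theorem 2(b), with the constants chosen in §3, every $Y\in B$ satisfies*

$$|Y-Y^*|\le2\kappa\max_{l,i}\frac{|G(\Psi,Y)_{l,i}|}{1+h|J_{ii}(t,y_n)|},$$

*where $\kappa$ depends only on $A$ and $\delta$.*

*Proof.* Use (3.5) and $d_i\ge1+h|J_{ii}(t,y_n)|$. □

Dropping the denominators gives a bound of the kind in [1, Corollary 4.2], which supports Shampine's residual test [12]. The denominators express the observation, also made in [1, §4], that residuals in stiff components overstate the error.

## 5. AN EXAMPLE: THE ROLE OF THE DIMENSION

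Our radius $r$ is of order $N^{-2}$ when the other constants are fixed and $K_1>0$. The entrywise hypothesis (1.7) permits nothing better. For $\lambda>0$ take

$$f_i(y)=-\lambda y_i+\frac{\lambda}{2N^2}\sin\Big(N\sum_jy_j\Big),\qquad i=1,\dots,N.$$

Then

$$J_{ii}\le-\lambda\Big(1-\frac1{2N}\Big),\qquad \sum_{j\ne i}|J_{ij}|\le\frac{\lambda(N-1)}{2N}\le\tfrac12|J_{ii}|,\qquad |\partial J_{ij}|\le\frac\lambda2\le|J_{ii}|.$$

So Assumptions 1.1 and 1.2 hold about the solution $y\equiv0$, with $\delta=\frac12$ and $K_0=K_1=K_2=1$, for all $N$ and $\lambda$.

Use the backward Euler method with $y_n=\Psi=0$, $h_0=h$ and $J_0=J(0)$. The solution of (1.1) in $B$ is $Y^*=0$. Start from $Y^0=\pi N^{-2}\mathbf 1$. Since $f(Y^0)=-\lambda Y^0$ and $J_0\mathbf 1=-\frac\lambda2\mathbf 1$, one iteration gives

$$Y^1=-\frac{h\lambda}{2+h\lambda}\,Y^0.$$

For fixed $h>0$, the ratio $|Y^1|/|Y^0|$ tends to $1$ as $\lambda\to\infty$. A ball about $0$ on which some rate $k<1$ holds independently of the stiffness must therefore have radius at most $\pi/N^2$.
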